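\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Nystrom}{Nystr\"{o}m}

\begin{document}

\title{A Superlinear Time Bound for Estimating Principal Components with Limited Memory and Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast covariance estimators such as the \Nystrom\ estimator return principal components in time proportional to the size of the data, using little working memory. We show that this economy has a statistical cost. We consider the Gaussian spiked model in dimension $p$, with fixed spike strength and $n=O(p)$ samples. An algorithm keeps $s$ bits of memory and may read and reread individual entries of the data matrix in any order, provided that the set of entries read during any time interval is determined by $h$ data-dependent bits. We prove that $O(p^2)$ reads yield only $O(1+h+s/p)$ nats of information about the principal component, however far the model lies above the phase transition of principal components analysis. Thus, when $s=o(p^2)$ and $h=o(p)$, every linear-time estimate is asymptotically orthogonal to a randomly drawn principal component. When $s\le p^{2-\delta}$ and $h\le p^{1-\delta}$ for a fixed $\delta>0$, nonvanishing accuracy requires $\Omega(p^2\sqrt{\log p/\log\log p})$ reads, compared with $O(p^2\log p)$ for the power method. For $n$ proportional to $p$, the \Nystrom\ estimator attains the linear-time information bound up to a factor of order $\log p$.
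\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{eamforming}, denoising, and many other signal processing tasks begin by estimating the principal components of a covariance matrix from a $p\times n$ array of observations. For large arrays, one would like to do so in time proportional to $np$, with working memory comparable to the size of the answer. Arcolano and Wolfe \cite{AW} proposed the \Nystrom\ covariance estimator as a fast method for this task. For a fixed number of selected rows it meets both requirements, and it also shrinks the sample eigenvalues. Their work raises the question of how much statistical accuracy any method of this cost can retain.

An answer faces two obstacles. The first is that running time is not measured in matrix-vector products or in passes over the samples, which are the resources counted by earlier lower bounds for principal components analysis (PCA). A fast algorithm may visit rows, columns, tiles, or single entries, and later revisit them in an unrelated order. The second is that the standard way of handling an arbitrary order is to fix most of the input and study the small part that remains \cite{AM,BSSV}. In a statistical model, the fixed part already reveals the principal component.

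We overcome both obstacles for the Gaussian spiked model with fixed spike strength and $n=O(p)$. We place no restriction on the arithmetic or on the order in which entries are read. We do restrict memory, and the extent to which the choice of entries depends on the data. With $o(p^2)$ bits of memory and $o(p)$ bits of data-dependent addressing, we show that no linear-time algorithm achieves nonvanishing correlation with the principal component, and we give an explicit superlinear lower bound on the time required. The result is unconditional, and it applies even when ordinary PCA is highly accurate. To our knowledge, it is the first superlinear time bound for this model that allows an arbitrary order of access.

We begin by formulating the estimation problem and reviewing earlier lower bounds. We then study inference from small parts of the data matrix, and use it to bound the information that a fast algorithm can collect. We conclude with two applications: the accuracy of subspace and shrinkage estimates, and the information retained by the \Nystrom\ estimator.

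\section{The Principal Component Estimation Problem}

\subsection{The Spiked Covariance Model}

Fix $\theta>0$ and $\gamma\ge1$, and let $n\le\gamma p$. Throughout, $C$ and $c$ denote positive constants that depend only on $\theta$ and $\gamma$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $\|\cdot\|$ for the spectral norm. The data matrix is
\begin{equation}\label{eq:model}
X=a\,vz^T+Z,\qquad a=\sqrt{\theta/p},
\end{equation}
where $z\in\mathbb{R}^n$ and $Z\in\mathbb{R}^{p\times n}$ have independent standard normal entries and $|v|^2=p$. Given $v$, the columns of $X$ are independent normal vectors with the spiked covariance \cite{Johnstone}
\[
\Sigma=\Id+\theta uu^T,\qquad u=v/\sqrt p .
\]

We draw $v$, independently of $z$ and $Z$, from the following prior. Let $p$ be even,\footnote{For odd $p$, set the last coordinate of $u$ to zero. The last row of $X$ is then independent noise, which can be included in the random seed of Definition~\ref{def:alg}, and our bounds apply with $p-1$ in place of $p$.} and group the rows into pairs $\{2i-1,2i\}$. The vectors $(v_{2i-1},v_{2i})$ are independent and uniform on the circle of radius $\sqrt2$. A lower bound on average error under this prior is also a lower bound on worst-case error over $u$. We write $w=(v,z)$ for the hidden variables; given $w$, the entries of $X$ are independent.

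If $n/p\to\alpha$ with $\alpha\theta^2>1$, the leading eigenvector $\hat u$ of the sample covariance $S=XX^T/n$ satisfies
\begin{equation}\label{eq:bbp}
\langle\hat u,u\rangle^2\to q=\frac{\alpha\theta^2-1}{\alpha\theta^2+\theta}>0,
\end{equation}
and its eigenvalue separates from the others \cite{BBP,Paul}. The randomly started power method \cite{KW} therefore attains \eqref{eq:bbp} with $O(p^2\log p)$ operations and $O(p)$ words of memory. With $O(p^2)$ words, it is enough to read each entry once.

\subsection{Algorithms with Limited Memory and Adaptivity}

\begin{definition}[Reads, memory, and address complexity]\label{def:alg}
An algorithm with $T$ reads and $s$ bits of memory has a random seed $\omega$, independent of $(w,Z)$, and states $m_0,\dots,m_T\in\{0,1\}^s$. The state $m_0$ depends only on $\omega$. At step $t$, the algorithm chooses an entry $e_t$ as a function of $(t,\omega,m_{t-1})$, and sets $m_t$ to a measurable function of $(t,\omega,m_{t-1},X_{e_t})$. Its output is a function of $(m_T,\omega)$.

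The algorithm has \emph{address complexity} at most $h$ if, for every seed and every time interval, the set of entries read during that interval takes at most $2^h$ values as $X$ varies.
\end{definition}

The seed is not charged to memory and all arithmetic is free, so a lower bound on $T$ is a lower bound on running time. The following cases illustrate address complexity.

\begin{enumerate}
\item Every data-independent schedule has $h=0$, whether it is fixed or random. This includes sketching, random reshuffling of samples, entrywise sampling, and any mixture of sweeps over rows, columns, and tiles.
\item A schedule determined by $k$ data-dependent pivot rows has $h\le k\log_2p$.
\item Suppose the algorithm chooses, with full adaptivity, among $m$ fixed and possibly overlapping blocks, each read in a fixed order. An interval covers some whole blocks and at most two partial ones, so $h\le m+O(\log(mp))$. Random access to groups of $b$ samples and groups of $b$ rows thus has $h=o(p)$ whenever $b\to\infty$.
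\end{enumerate}

For a set $I$ of $k$ rows, the \Nystrom\ covariance estimator of \cite{AW} is $XP(I)X^T/n$, where $P(I)$ projects onto the span of those rows. Its factored form can be computed by storing the $k$ rows and then reading each other row once. With $I$ chosen at random, this takes $np$ reads and $O(pk)$ words of memory, and $h=0$.

\subsection{Earlier Lower Bounds}

The closest result is that of Simchowitz, El Alaoui, and Recht \cite{SAR}, who showed that finding the leading eigenvector of a spiked Wigner matrix requires $\Omega(\log p)$ matrix-vector products. Their proof shows that information about the spike grows at most geometrically, and ours follows the same broad plan. Celentano, Montanari, and Wu \cite{CMW} bounded the accuracy of first-order methods, which also access the data through such products. A logarithmic factor appears in the analysis of streaming PCA \cite{MCJ}, and Dey \cite{Dey} showed that Oja's algorithm needs it. Memory bounds for general streaming algorithms are known for PCA of adversarial streams \cite{PX}, tensor PCA \cite{DH}, and sparse PCA \cite{GHPS}. In all of these streaming results, whole samples arrive in an order that the algorithm does not control.

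Arbitrary orders of access are the subject of time-space tradeoffs for branching programs. The classical tradeoffs for matrix problems \cite{Abrahamson} rely on the memory being smaller than the output, which is not the case here. Tradeoffs for decision problems \cite{AM,Ajtai,BSSV} classify the inputs according to the time segments in which they are read. We borrow this classification, but apply it to the whole data matrix under the distribution \eqref{eq:model}.

\section{Inference from Small Parts of the Data}

We use the following standard facts \cite{BGL,OV}. A probability measure $\mu$ satisfies a \emph{logarithmic Sobolev inequality} (LSI) with constant $L$ if
\[
\KL(\nu\|\mu)\le L\,\E_\nu\bigl|\nabla\log(d\nu/d\mu)\bigr|^2
\]
whenever the density is smooth and positive. A density $e^{-V}$ with $\nabla^2V\succeq\lambda\Id$ satisfies an LSI with $L=1/(2\lambda)$. The inequality is preserved under products, and under Lipschitz maps up to the squared Lipschitz constant. It implies $\Cov(\mu)\preceq2L\Id$ and the transport inequality
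\begin{equation}\label{eq:T2}
\mathcal W_2^2(\nu,\mu)\le4L\,\KL(\nu\|\mu),
\end{equation}
where $\mathcal W_2$ is the quadratic Wasserstein distance. These facts also hold on products of circles and lines. There we may use Euclidean gradients and distances, since doing so only weakens the inequalities.

\subsection{The Posterior Given a Fixed Set of Entries}

For a set $N$ of entries, let $X_N$ be $X$ with all other entries set to zero, and let $N_j$ be the part of $N$ in column $j$. We call $N$ \emph{paired} if each $N_j$ is a union of row pairs. In that case $\sum_{i\in N_j}v_i^2=|N_j|$, so the posterior of $w$ given $X_N=y$ is
\begin{equation}\label{eq:post}
\mu_{N,y}(dv,dz)\propto\exp\bigl(a\,v^Tyz-\tfrac12z^T\Lambda z\bigr)\,dv\,dz,
\qquad \Lambda=\mathrm{diag}(1+a^2|N_j|),
\end{equation}
where $dv$ denotes the prior and $\Id\preceq\Lambda\preceq(1+\theta)\Id$. Put $W=ay\Lambda^{-1/2}$. Under \eqref{eq:post}, the vector $v$ has density proportional to $\exp(v^TWW^Tv/2)$, and
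\begin{equation}\label{eq:z}
z=\Lambda^{-1/2}(W^Tv+g)
\end{equation}
for an independent standard normal vector $g$.

Let $\lambda=1/(2+2\theta)$. We call $y$ \emph{regular} if $\|W\|\le C_0$ and there is a diagonal matrix $\Xi$, constant on each pair, such that
\begin{equation}\label{eq:regular}
0\preceq WW^T-\Xi\preceq(1-\lambda)\Id .
\end{equation}
The constant $C_0$ is fixed by the next lemma, which allows $N$ to contain entire rows and columns.

\begin{lemma}[Regularity of small sets]\label{lem:regular}
There are constants $\eta\in(0,1)$, $C_0$, and $p_0$, depending only on $\theta$ and $\gamma$, with the following property. If $p\ge p_0$ and $N$ is a fixed paired set with $|N|\le\eta^2p^2$, then $X_N$ is regular with probability at least $1-8e^{-\eta p}$.
\end{lemma}

\begin{IEEEproof}
In this proof, $C$ does not depend on $\eta$. Call a row or column heavy if it contains more than $\eta p$ entries of $N$. There are at most $\eta p$ of each, and heavy rows come in pairs. Write $W=A_1+A_2+A_3+A_4$, where $A_4=a^2(vz^T)_N\Lambda^{-1/2}$ is the signal. The noise $aZ_N\Lambda^{-1/2}$ is divided into the heavy columns $A_1$, the remaining entries of heavy rows $A_2$, and the rest $A_3$. Its entries are independent and normal, with variances at most $\theta/p$. Each of the four bounds below fails with probability at most $2e^{-\eta p}$.

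For a fixed unit vector $x$, both $|A_1x|^2$ and $|A_2^Tx|^2$ are sums of at most $\gamma p$ independent squared normals with variances at most $\theta/p$. Bernstein's inequality and a $1/4$-net of at most $9^{\eta p}$ vectors on the heavy coordinates give
\[
\|A_1^TA_1-\E A_1^TA_1\|\le C\sqrt\eta,\qquad
\|A_2A_2^T-\E A_2A_2^T\|\le C\sqrt\eta .
\]
Both expectations are diagonal. The first has entries at most $\theta/(1+\theta)=1-2\lambda$. The second is constant on pairs and has entries at most $\theta\gamma$.

The variances in each row and column of $A_3$ sum to at most $\theta\eta$. The expected norm of a matrix with independent centered normal entries is at most a constant times $\sigma+\sigma_*\sqrt{\log p}$, where $\sigma^2$ is the largest such sum and $\sigma_*^2$ is the largest variance \cite[Theorem~3.1]{BvH}. Gaussian concentration then gives $\|A_3\|\le C\sqrt\eta$, once $\log p\le\eta p$.

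Finally, $\|A_4\|_F^2\le\sum_ja^4|N_j|z_j^2$. The weights are at most $\theta^2/p$ and sum to at most $\theta^2\eta^2$, so Bernstein's inequality gives $\|A_4\|\le C\sqrt\eta$.

Together these bounds give $\|W\|\le C$. Since $A_1A_2^T=0$, they also give
\[
\|WW^T-A_1A_1^T-\E A_2A_2^T\|\le C\sqrt\eta .
\]
Taking $\Xi=\E A_2A_2^T-C\sqrt\eta\,\Id$ and choosing $\eta$ small yields \eqref{eq:regular}.
\end{IEEEproof}

The proof of the next lemma adapts the argument of Bauerschmidt and Bodineau \cite{BB} for spin systems.

\begin{lemma}[Concentration of regular posteriors]\label{lem:lsi}
If $y$ is regular, then $\mu_{N,y}$ satisfies an LSI with constant $C$, and $\E_{\mu_{N,y}}ww^T\preceq C\Id$.
\end{lemma}

\begin{IEEEproof}
Consider first a single pair whose prior is tilted by the exponential of a linear function. In a suitable angular coordinate $x\in[-\pi,\pi]$, its density is $\psi(x)\propto e^{\beta\cos x}$ with $\beta\ge0$. Its covariance has eigenvalues $1-r_2$ and $1+r_2-2r_1^2$, where $r_j=\E\cos(jx)$. Tur\'an's inequality for modified Bessel functions \cite{TN} gives $0\le r_2\le r_1^2$, so the covariance is at most $\Id$.

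For $0\le x<\pi$, let $\Psi(x)=\int_x^\pi\psi$. Since $\cos x-\cos x'\ge2(x'-x)^2/\pi^2$ for $x\le x'\le\pi$, we have
\[
\frac{\Psi(x)}{\psi(x)}\le\min\Bigl\{\pi-x,\frac{C}{\sqrt\beta}\Bigr\},\qquad
\Psi(x)\ge e^{-2\beta}\,\frac{\pi-x}{2\pi}.
\]
Hence $\Psi\sqrt{\log(1/\Psi)}\le C\psi$. The standard normal tail and density satisfy the reverse inequality on $[0,\infty)$, up to a constant. The increasing map that carries the standard normal law to $\psi$ therefore has a derivative bounded uniformly in $\beta$. It follows that every product of tilted pairs satisfies an LSI with an absolute constant.

Now let $\mu$ be the law of $v$ under \eqref{eq:post}, and put $G=(WW^T-\Xi)^{1/2}$. Since $v^T\Xi v$ is constant, $\mu$ has density proportional to $e^{|Gv|^2/2}$. Introduce $\phi=Gv+g'$, where $g'$ is an independent standard normal vector. Given $\phi$, the law of $v$ is the prior tilted by $e^{\phi^TGv}$, which is a product of tilted pairs. The negative log-density of $\phi$ has Hessian
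\[
\Id-G\,\Cov(v\mid\phi)\,G\succeq\lambda\Id .
\]
Let $\nu=f\mu$ be another law for $v$, and generate $\phi$ from it in the same way. By the chain rule,
\[
\KL(\nu\|\mu)=\KL(\nu_\phi\|\mu_\phi)+\E_\nu\KL(\nu_{v|\phi}\|\mu_{v|\phi}).
\]
The second term is at most $C\E_\nu|\nabla\log f|^2$, by the LSI for tilted pairs. For the first term, we have
\[
\nabla\log(d\nu_\phi/d\mu_\phi)=G\bigl(\E_\nu[v\mid\phi]-\E_\mu[v\mid\phi]\bigr).
\]
The LSI for $\mu_\phi$, followed by \eqref{eq:T2} for $\mu_{v|\phi}$, bounds the first term by $C$ times the second. Thus $\mu$ satisfies an LSI.

By \eqref{eq:z}, $w$ is a $C$-Lipschitz function of $(v,g)$, so $\mu_{N,y}$ also satisfies an LSI. It is symmetric under $w\mapsto-w$, and so its second moment equals its covariance.
\end{IEEEproof}

\subsection{The Information in a Short Record}

A \emph{record} is a function $\tau$ of $X$ that takes at most $e^D$ values. It comes with a \emph{plan} $\sigma$, which is a function of $\tau$ that takes at most $e^H$ values. In this subsection we assume
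\begin{equation}\label{eq:range}
p\ge p_0,\qquad p\le D\le p^2,\qquad H\le\eta p/4 .
\end{equation}
A \emph{window} is a paired set $N$, determined by $\sigma$, with $|N|\le\eta^2p^2$. We measure what the record adds to the entries of a window by
\[
\K(\tau,N)=\E\,\KL\bigl(\Law(w\mid\tau,X_N)\,\big\|\,\mu_{N,X_N}\bigr).
\]
Here $\mu_{N,X_N}$ is always given by \eqref{eq:post}, which treats $N$ as fixed. For a nonrandom window, $\K(\tau,N)$ is the conditional mutual information $\MI(w;\tau\mid X_N)$.

For any set $B$ of entries, the gradient in $w$ of the log-likelihood of $X_B$ is the \emph{score}
\[
\xi_B=(aZ_Bz,\;aZ_B^Tv),\qquad Z_B=X_B-a(vz^T)_B .
\]
Scores are additive over disjoint sets.

Two observations will dispose of exceptional events. First, for a value $\tau_*$ of the record with window $N_*$, consider $\log(1/\Prb(\tau=\tau_*\mid X_{N_*}))$. Let $\ell_N$ be this quantity at the realized value of $\tau$. Each value contributes at most $e^{-D-x}$ to the probability that $\ell_N>D+x$, so
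\begin{equation}\label{eq:tail}
\Prb(\ell_N>D+x)\le e^{-x}\qquad(x\ge0).
\end{equation}
Second, Lemma~\ref{lem:regular} and a union bound over plans show that the entries of a window are irregular with probability at most $8e^{H-\eta p}$. If an event has probability at most $Ce^{H-\eta p}$, then a variable with second moment at most $e^Hp^C$ contributes at most
\[
Ce^{H-\eta p/2}p^C\le C
\]
to an expectation on that event, by the Cauchy-Schwarz inequality. We call such contributions \emph{negligible}.

\begin{lemma}[Information is bounded by the score]\label{lem:score}
For every window $N$,
\[
\K(\tau,N)\le C\,\E\bigl|\E[\xi_{N^c}\mid\tau,X_N,w]\bigr|^2+C .
\]
\end{lemma}

\begin{IEEEproof}
Fix a value $\tau_*$ and the entries of its window. The density of $\Law(w\mid\tau,X_N)$ with respect to $\mu_{N,X_N}$ is proportional to $f(w)=\Prb(\tau=\tau_*\mid X_N,w)$. This is the normal probability of a fixed set under the mean $a(vz^T)_{N^c}$, so it is smooth and positive. Differentiation gives
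\[
\nabla\log f(w)=\E[\xi_{N^c}\mid\tau=\tau_*,X_N,w].
\]
If $X_N$ is regular, we apply Lemma~\ref{lem:lsi}. Otherwise the divergence is at most $\ell_N$, because $f\le1$, and its contribution is negligible by \eqref{eq:tail}.
\end{IEEEproof}

The next lemma is the main use of the memory bound. Conditioning on a record moves the data by a squared Frobenius distance of order $D$, but this changes a regular posterior by a divergence of order only $D/p$. The use of transport inequalities to control information in this way is in the spirit of Polyanskiy and Wu \cite{PW}.

\begin{lemma}[Hiding part of a window]\label{lem:hide}
Let $B\subseteq N$ be windows, and let $M=N\setminus B$. Then
\[
\K(\tau,M)+\E\bigl|\E[\xi_B\mid\tau,X_M,w]\bigr|^2\le C\bigl(\K(\tau,N)+D/p\bigr).
\]
\end{lemma}

\begin{IEEEproof}
We first construct a coupling. Given $(\tau,X_M)$, let $Q$ be the conditional law of $X_B$. Let $Q'$ be the law of $X_B$ given $X_M$ alone, with the sets treated as fixed. Thus $Q'$ is obtained by drawing $w$ from $\mu_{M,X_M}$ and adding fresh noise to $a(vz^T)_B$. Let $\mathsf G$ be the standard normal law on the entries of $B$.

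The conditional law of $Z_B$ has density at most $e^{\ell_M}$ with respect to $\mathsf G$, and $\E\|avz^T\|_F^2=\theta n$. Hence \eqref{eq:T2} and \eqref{eq:tail} give $\E\,\mathcal W_2^2(Q,\mathsf G)\le CD$. By \eqref{eq:z},
\[
\mathcal W_2^2(Q',\mathsf G)\le\theta\,\E_{\mu_{M,X_M}}|z|^2\le\theta(n+\theta\|X_M\|^2).
\]
This is at most $Cp$ when $X_M$ is regular, and its contribution is otherwise negligible. We can therefore couple $X_B\sim Q$ with $X_B'\sim Q'$ so that $A=a(X_B-X_B')$ satisfies
\begin{equation}\label{eq:A}
\E\|A\|_F^2\le CD/p .
\end{equation}
We take $X_B'$ to be independent of $w$ given $(\tau,X_N)$, and put $X_N'=X_M+X_B'$.

The law $Q'$ depends on the record only through the sets. For each value $\sigma_*$ of the plan, with window $N_*$, and each nonnegative function $\varphi$, it follows that
\[
\E[\mathbf 1_{\{\sigma=\sigma_*\}}\varphi(X_N')]\le\E\,\varphi(X_{N_*}).
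\]
Consequently $X_N'$ is irregular with probability at most $8e^{H-\eta p}$, and each fixed moment of $\|X_N'\|_F$ is at most $e^Hp^C$.

We next compare the three laws
\[
\nu=\Law(w\mid\tau,X_N),\qquad\mu=\mu_{N,X_N},\qquad\mu'=\mu_{N,X_N'} .
\]
Let $F(w)=v^TAz$. By \eqref{eq:post}, $\log(d\mu/d\mu')=F-\log\E_{\mu'}e^F$, and so
\begin{equation}\label{eq:three}
\KL(\nu\|\mu')=\KL(\nu\|\mu)+\KL(\mu\|\mu')+\E_\nu F-\E_\mu F .
\end{equation}
Suppose that $X_N$ and $X_N'$ are regular. Then $\|A\|\le C$, and Lemma~\ref{lem:lsi} gives
\[
\E_\mu|\nabla F|^2\le C\|A\|_F^2,\qquad\KL(\mu\|\mu')\le C\|A\|_F^2 .
\]
By \eqref{eq:T2}, we can couple $w\sim\nu$ and $\tilde w\sim\mu$ with $\E|w-\tilde w|^2\le C\,\KL(\nu\|\mu)$. Since $F$ is quadratic,
\begin{align*}
|\nabla F(w)|&\le|\nabla F(\tilde w)|+\|A\|\,|w-\tilde w|,\\
|F(w)-F(\tilde w)|&\le|\nabla F(\tilde w)|\,|w-\tilde w|+\|A\|\,|w-\tilde w|^2 .
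\end{align*}
Combining these bounds with \eqref{eq:three} yields
\[
\KL(\nu\|\mu')+\tfrac12\E_\nu|\nabla F|^2\le C\bigl(\KL(\nu\|\mu)+\|A\|_F^2\bigr).
\]
If either matrix is irregular, Jensen's inequality gives instead $\KL(\nu\|\mu')\le\KL(\nu\|\mu)+\E_\nu F-\E_{\mu'}F$. By \eqref{eq:z}, the variables $F(w)$, $|\nabla F(w)|^2$, and $\E_{\mu'}F$ are bounded by fixed polynomials in $p$, $|z|$, $\|X\|_F$, and $\|X_N'\|_F$. Their contributions are therefore negligible. Using \eqref{eq:A} and $D\ge p$, we obtain
\begin{equation}\label{eq:stable}
\E\Bigl[\KL(\nu\|\mu')+\tfrac12\E_\nu|\nabla F|^2\Bigr]\le C\bigl(\K(\tau,N)+D/p\bigr).
\end{equation}

It remains to average over the entries of $B$. Let $g$ be an independent standard normal vector in $\mathbb{R}^{p+n}$. Let $\mathsf P$ be the law of $(w,\xi_B+g)$ given $(\tau,X_M)$, and let $\mathsf P'$ be its law given $X_M$ alone, again with the sets treated as fixed. To sample from $\mathsf P$, draw $X_B\sim Q$ and $w\sim\nu$, compute the score, and add $g$. To sample from $\mathsf P'$, do the same with $X_B'\sim Q'$ and $w\sim\mu'$. At a common value of $w$, the two scores differ by $\nabla F(w)$. By joint convexity of the divergence, $\E\,\KL(\mathsf P\|\mathsf P')$ is at most the left side of \eqref{eq:stable}.

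Under $\mathsf P'$, the vector $w$ has law $\mu_{M,X_M}$. Given $w$, the vector $\xi_B+g$ is centered and normal, with covariance at most $(1+a^2|w|^2)\Id$. A law with mean $m$ has divergence at least $|m|^2/(2+2a^2|w|^2)$ from this normal law. The chain rule therefore gives
\[
\E\,\KL(\mathsf P\|\mathsf P')\ge\K(\tau,M)+\E\,\frac{\bigl|\E[\xi_B\mid\tau,X_M,w]\bigr|^2}{2+2a^2|w|^2}.
\]
We have $a^2|w|^2\le C$ outside an event of probability $e^{-\eta p}$ that depends only on $w$. The contribution of $|\xi_B|^2$ on that event is negligible, which proves the lemma.
\end{IEEEproof}

\section{The Information Bound}

We now bound the information that an algorithm can collect about $w$, and hence about the principal component.

\subsection{Information as a Function of Time and Memory}

\begin{theorem}[Information collected by a fast algorithm]\label{thm:main}
Let $X$ follow the model \eqref{eq:model} with the stated prior and $n\le\gamma p$. There is a constant $C_1=C_1(\theta,\gamma)$ such that, for every $\rho\ge1$, every algorithm with at most $\rho p^2$ reads, $s$ bits of memory, and address complexity at most $h$ satisfies
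\begin{equation}\label{eq:main}
\MI(w;\,m_T,\omega)\le\mathcal B,\qquad
\mathcal B=e^{C_1\rho^2\log(2\rho)}\Bigl(1+h+\frac sp\Bigr).
\end{equation}
\end{theorem}

The proof divides the run into short segments. We follow what a small group of segments could learn by pooling its entries with the states at the ends of all segments so far. The key point is that the conditional score of a set of entries depends only on the segments that read it.

\begin{IEEEproof}
It suffices to prove the bound for each fixed seed. We always have
\[
\MI(w;X)\le\tfrac12\E\|avz^T\|_F^2=\theta n/2,
\]
so we may assume that $\mathcal B\le\theta\gamma p$. Put $R=\lceil12\rho/\eta^2\rceil$. For $C_1$ sufficiently large, our assumption implies $p\ge p_0$ and $R^2(1+h+s/p)\le\eta p/4$. The parameters
\[
H=R^2h,\qquad D=p+R^2(h+s)
\]
then satisfy \eqref{eq:range}.

\emph{Records and windows.} Divide the run into $R$ stages, each consisting of $R$ segments of $\lfloor\eta^2p^2/(6R)\rfloor$ reads. This allows at least $\rho p^2$ reads in total. We pad the run with reads of a fixed entry that leave the state unchanged.

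Let $\sigma_t$ list the sets read in the segments of the first $t$ stages. Let $\tau_t$ consist of $\sigma_t$ and the states at the ends of those segments. Then $\tau_t$ is a record with plan $\sigma_t$.

Let $E_j$ be the smallest paired set containing the entries read in segment $j$, so that $|E_j|\le\eta^2p^2/(3R)$. Let $U_t$ be the union of these sets over stage $t$. Let $V_t$ be the set of entries that belong to more than $R$ of $E_1,\dots,E_{tR}$. Both $U_t$ and $V_t$ have at most $\eta^2p^2/3$ entries. For $J\subseteq\{1,\dots,tR\}$ with $|J|\le R$, define
\[
N_{t,J}=V_t\cup\bigcup_{j\in J}E_j,\qquad K_t=\max_{|J|\le R}\K(\tau_t,N_{t,J}).
\]
Both $N_{t,J}$ and $N_{t,J}\cup U_t$ are windows, and $K_0=0$. We will show that
\begin{equation}\label{eq:rec}
K_t\le C(eR)^{2R}\bigl(K_{t-1}+H+D/p\bigr).
\end{equation}

\emph{Removing the last stage.} Fix $t\ge1$ and $J$, and put $N=N_{t,J}\cup U_t$. Let $\tau'=(\tau_{t-1},\sigma_t)$, which is also a record with plan $\sigma_t$. The states in stage $t$ are determined by its initial state and by $X_{U_t}$. Thus $(\tau_t,X_N)$ and $(\tau',X_N)$ determine each other, and $\K(\tau_t,N)=\K(\tau',N)$. Applying Lemma~\ref{lem:hide} to $\tau_t$ with $M=N_{t,J}$, and then Lemma~\ref{lem:score} to $\tau'$, gives
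\begin{equation}\label{eq:step}
\K(\tau_t,N_{t,J})\le C\,\E\bigl|\E[\xi_{N^c}\mid\tau',X_N,w]\bigr|^2+CD/p .
\end{equation}

\emph{Dividing the score.} Classify the entries outside $N$ by the earlier segments that contain them:
\[
B_{J'}=\bigl\{e\notin N:\ \{j\le(t-1)R:e\in E_j\}=J'\bigr\}.
\]
These sets are paired and determined by $\sigma_t$. Since $V_{t-1}\subseteq N$, only classes with $|J'|\le R$ occur, and there are at most $(eR)^R$ such index sets. We have $\xi_{N^c}=\sum_{J'}\xi_{B_{J'}}$.

Fix a value of $\tau'$. The event that this value occurs is an intersection
\begin{equation}\label{eq:factor}
\mathcal A_*\cap\bigcap_{j\le(t-1)R}\mathcal A_j .
\end{equation}
Here $\mathcal A_j$ is the event that segment $j$, started from its specified state, reads its specified set and ends in its specified state. This event depends only on the entries in $E_j$, because any other matrix with the same entries there produces the same run of that segment. Similarly, $\mathcal A_*$ is the event that stage $t$, started from its specified state, reads its specified sets. It depends only on the entries in $U_t$.

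No event in \eqref{eq:factor} involves $B_\emptyset$, so the score of that class has conditional mean zero. For $J'\ne\emptyset$, write
\[
B=B_{J'},\qquad N'=N_{t-1,J'},\qquad M=N'\setminus B,
\]
and note that $B\subseteq N'$. The only events in \eqref{eq:factor} that involve $B$ are the $\mathcal A_j$ with $j\in J'$, and these involve only entries of $N'$. Since the entries of $X$ are independent given $w$, it follows that
\begin{equation}\label{eq:local}
\E[\xi_B\mid\tau',X_{B^c},w]=\E[\xi_B\mid\tau',X_M,w].
\end{equation}
Because $N\subseteq B^c$, Jensen's inequality, \eqref{eq:local}, and Lemma~\ref{lem:hide} give
\[
\E\bigl|\E[\xi_B\mid\tau',X_N,w]\bigr|^2
\le\E\bigl|\E[\xi_B\mid\tau',X_M,w]\bigr|^2
\le C\bigl(\K(\tau',N')+D/p\bigr).
\]
The window $N'$ is determined by $\tau_{t-1}$. By the chain rule,
\[
\K(\tau',N')=\K(\tau_{t-1},N')+\MI(w;\sigma_t\mid\tau_{t-1},X_{N'})\le K_{t-1}+H .
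\]
Summing over the classes with the triangle inequality in $L^2$, and substituting into \eqref{eq:step}, proves \eqref{eq:rec}.

\emph{Conclusion.} Iterating \eqref{eq:rec} gives
\[
K_R\le\bigl(C(eR)^{2R}\bigr)^R(H+D/p).
\]
Finally, Lemma~\ref{lem:hide} with $B=N=V_R$ gives
\[
\MI(w;\tau_R)=\K(\tau_R,\emptyset)\le C(K_R+D/p).
\]
The final state is part of $\tau_R$. Since $R\le C\rho$ and $H+D/p\le2R^2(1+h+s/p)$, we obtain \eqref{eq:main} for $C_1$ sufficiently large.
\end{IEEEproof}

\subsection{Discussion of the Bound}

For fixed $\rho$, the bound is $O(1+h+s/p)$. The ratio $s/p$ is, up to word length, the number of samples that fit in memory. A linear-time algorithm with a data-independent schedule thus retains information in proportion to the number of samples that it can store, although it may read all of them several times.

A bound on the number of passes would not give this conclusion by direct simulation. Reproducing an arbitrary schedule with a buffer of $s$ entries takes on the order of $p^2/s$ passes. For $s\le p^{2-\delta}$, this far exceeds the $O(\log p)$ passes that suffice to solve the problem.

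The theorem has two limitations. First, its exponent is $\rho^2\log(2\rho)$, while the power method suggests an exponent linear in $\rho$. Second, it does not cover unrestricted data-dependent access to single entries or single samples, for which $h$ can be of order $p$ or more. The case of single entries is related to a problem about data structures. If a small sketch, computed in one pass, allowed accurate products with $X$ and $X^T$ to be evaluated from $O(p^2/\log p)$ adaptively chosen entries, then the power method would need only $O(p^2)$ reads. The bounds that we know for such data structures, proved over finite alphabets \cite{CKL}, are too weak to exclude this once the sketch has $p^{1+\delta}$ bits.

\section{Example Application: Subspace Estimation and Shrinkage}

We first translate Theorem~\ref{thm:main} into bounds on estimation error.

\begin{corollary}[Accuracy of principal subspaces]\label{cor:sub}
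Under the assumptions of Theorem~\ref{thm:main}, if the output is an orthogonal projection $\Pi$ of rank $d$, then
\[
\E|\Pi u|^2\le\frac{4\mathcal B+2d}{p}.
\]
In particular, $\E|\Pi u|^2\to0$ if $T=O(p^2)$, $s=o(p^2)$, $h=o(p)$, and $d=o(p)$.
\end{corollary}

\begin{IEEEproof}
The proof of Lemma~\ref{lem:lsi} shows that every linear tilt of the prior has covariance at most $\Id$. Hence $\E e^{b^Tv}\le e^{|b|^2/2}$ for all $b$. For a fixed projection $\Pi$ and a standard normal vector $g$,
\[
\E e^{|\Pi v|^2/4}=\E e^{g^T\Pi v/\sqrt2}\le\E e^{|\Pi g|^2/4}=2^{d/2}.
\]
Apply the inequality $\E_\nu\varphi\le\KL(\nu\|\mu)+\log\E_\mu e^\varphi$ with $\mu$ the prior, $\nu$ the law of $v$ given $(m_T,\omega)$, and $\varphi=|\Pi v|^2/4$. Averaging gives $\E|\Pi v|^2\le4\mathcal B+2d\log2$.
\end{IEEEproof}

\begin{corollary}[Time required to estimate a principal component]\label{cor:time}
Fix $\varepsilon>0$. In the model of Theorem~\ref{thm:main}, suppose that an algorithm with $s$ bits of memory and address complexity at most $h$ outputs a unit vector $\hat u$ with $\E\langle\hat u,u\rangle^2\ge\varepsilon$. Put $\kappa=p/(1+h+s/p)$. If $\kappa$ is sufficiently large in terms of $\theta$, $\gamma$, and $\varepsilon$, then
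\[
T\ge c\,p^2\sqrt{\frac{\log\kappa}{\log\log\kappa}} .
\]
In particular, $T=\Omega(p^2\sqrt{\log p/\log\log p})$ if $s\le p^{2-\delta}$ and $h\le p^{1-\delta}$ for a fixed $\delta>0$.
\end{corollary}

\begin{IEEEproof}
Let $\rho=\max\{1,T/p^2\}$. Corollary~\ref{cor:sub} with $d=1$ gives $\varepsilon p\le6\mathcal B$. Thus $C_1\rho^2\log(2\rho)\ge\log(\varepsilon\kappa/6)$, and the result follows by solving for $\rho$.
\end{IEEEproof}

\begin{corollary}[MSE of fast covariance estimators]\label{cor:cov}
Under the assumptions of Theorem~\ref{thm:main}, every covariance estimate $\widehat\Sigma$ output by the algorithm satisfies
\[
\E\|\widehat\Sigma-\Sigma\|_F^2\ge\theta^2\Bigl(1-\frac{4\mathcal B+2}{p}\Bigr).
\]
\end{corollary}

\begin{IEEEproof}
Let $Y=\E[uu^T\mid m_T,\omega]$. The best estimate is $\Id+\theta Y$, whose mean squared error is $\theta^2(1-\E\|Y\|_F^2)$. Since $Y$ is positive semidefinite with unit trace, $\|Y\|_F^2\le\|Y\|$. If $\hat u$ is a leading eigenvector of $Y$, then $\E\|Y\|=\E\langle\hat u,u\rangle^2$, and Corollary~\ref{cor:sub} applies.
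\end{IEEEproof}

The estimate $\widehat\Sigma=\Id$, which ignores the data, has squared error $\theta^2$. Above the phase transition, optimal shrinkage of the leading sample eigenvalue reduces the limiting error to $\theta^2(1-q^2)$, with $q$ as in \eqref{eq:bbp} \cite{DGJ}. Corollary~\ref{cor:cov} shows that a linear-time estimator with $s=o(p^2)$ and $h=o(p)$ obtains a vanishing fraction of this improvement, whatever form of shrinkage it uses.

\section{Example Application: The \Nystrom\ Covariance Estimator}

For our second application, we show that the \Nystrom\ estimator nearly attains the information bound. It reproduces the columns of $S$ indexed by $I$ exactly, and it is determined by them \cite{AW}. We allow these columns to be computed in finite precision.

\begin{theorem}[Information retained by the \Nystrom\ estimator]\label{thm:nys}
In the model of Theorem~\ref{thm:main}, let $p/\gamma\le n\le\gamma p$, and let $I$ be a fixed union of row pairs with $|I|=k\le p/2$. Let $\widetilde S$ approximate the columns of $S$ indexed by $I$, with root-mean-square error at most $\theta/(4p)$ in each entry. Then $\MI(v;\widetilde S)\ge ck$.
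\end{theorem}

\begin{IEEEproof}
For $i\notin I$, put $t_i=\sum_{j\in I}S_{ij}v_j$, and define $\tilde t_i$ from $\widetilde S$ in the same way. Given $v$, the variable $t_i$ is an average of $n$ independent products of two centered, jointly normal variables. Their covariance is $\theta kv_i/p$, and their variances are at most $1+\theta$ and $(1+\theta)k$. Since $\E v_i^2=1$,
\[
\E[v_it_i]=\theta k/p,\qquad\E t_i^2\le Ck/p .
\]
The difference $\tilde t_i-t_i$ has $L^2$ norm at most $\theta k/(2p)$. Because $\tilde t_i$ is a function of $(\widetilde S,v_I)$, the Cauchy-Schwarz inequality gives
\[
\E\bigl(\E[v_i\mid\widetilde S,v_I]\bigr)^2\ge\frac{(\E[v_i\tilde t_i])^2}{\E\tilde t_i^{\,2}}\ge\frac{ck}{p}.
\]
The variable $v_i$ is bounded, centered, and independent of $v_I$. Pinsker's inequality therefore gives $\MI(v_i;\widetilde S\mid v_I)\ge ck/p$. Choose one index from each of the $(p-k)/2$ pairs outside $I$. These coordinates are independent given $v_I$, so the sum of their conditional mutual informations is at most $\MI(v;\widetilde S)$.
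\end{IEEEproof}

Words of $O(\log p)$ bits provide the required precision, so the estimator uses $O(pk\log p)$ bits of memory. By Theorem~\ref{thm:main}, every linear-time algorithm with that memory and with $h=O(k\log p)$ collects $O(k\log p)$ nats. The \Nystrom\ estimator is thus optimal in this class up to the word length, as measured by information about the principal component. Corollary~\ref{cor:sub} shows that information of order $p$ is needed for nonvanishing accuracy. This is consistent with the favorable beamforming results of \cite{AW}, where the spike strength is proportional to the number of sensors.

\section{Summary}

In this article, we bounded the information that a fast algorithm can collect about the principal component of a Gaussian spiked covariance matrix, for fixed spike strength and $n=O(p)$. The bound allows arbitrary arithmetic and an arbitrary order of access, subject to limits on memory and on data-dependent addressing. With $o(p^2)$ bits of memory and address complexity $o(p)$, nonvanishing accuracy requires superlinear time, and no linear-time covariance estimate improves asymptotically on the identity matrix. We also showed that, for $n$ proportional to $p$, the \Nystrom\ estimator attains the linear-time information bound up to its word length.

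Two questions remain open: whether the time bound can be raised to the $p^2\log p$ of the power method, and whether it holds when every address may depend freely on the data.

\begin{thebibliography}{99}

\bibitem{AW} N. Arcolano and P. J. Wolfe, ``Estimating principal components of covariance matrices using the Nystr\"om method,'' arXiv:1111.6926, 2011.

\bibitem{AM} N. Alon and W. Maass, ``Meanders and their applications in lower bounds arguments,'' \emph{J. Comput. Syst. Sci.}, vol. 37, pp. 118--129, 1988.

\bibitem{BSSV} P. Beame, M. Saks, X. Sun, and E. Vee, ``Time-space trade-off lower bounds for randomized computation of decision problems,'' \emph{J. ACM}, vol. 50, pp. 154--195, 2003.

\bibitem{Johnstone} I. M. Johnstone, ``On the distribution of the largest eigenvalue in principal components analysis,'' \emph{Ann. Statist.}, vol. 29, pp. 295--327, 2001.

\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e, ``Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices,'' \emph{Ann. Probab.}, vol. 33, pp. 1643--1697, 2005.

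\bibitem{Paul} D. Paul, ``Asymptotics of sample eigenstructure for a large dimensional spiked covariance model,'' \emph{Statist. Sinica}, vol. 17, pp. 1617--1642, 2007.

\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski, ``Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 13, pp. 1094--1122, 1992.

\bibitem{SAR} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC}, 2018; see also arXiv:1704.04548.

\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.

\bibitem{MCJ} I. Mitliagkas, C. Caramanis, and P. Jain, ``Memory limited, streaming PCA,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2013.

\bibitem{Dey} A. Dey, ``The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$,'' arXiv:2607.23914, 2026.

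\bibitem{PX} E. Price and Z. Xun, ``Spectral guarantees for adversarial streaming PCA,'' arXiv:2408.10332, 2024.

\bibitem{DH} R. Dudeja and D. Hsu, ``Statistical-computational trade-offs in tensor PCA and related problems via communication complexity,'' arXiv:2204.07526, 2022.

\bibitem{GHPS} S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, ``A unified approach to memory-sample tradeoffs for detecting planted structures,'' arXiv:2603.00770, 2026.

\bibitem{Abrahamson} K. Abrahamson, ``Time-space tradeoffs for algebraic problems on general sequential machines,'' \emph{J. Comput. Syst. Sci.}, vol. 43, pp. 269--289, 1991.

\bibitem{Ajtai} M. Ajtai, ``A non-linear time lower bound for Boolean branching programs,'' \emph{Theory Comput.}, vol. 1, pp. 149--176, 2005.

\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

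\bibitem{OV} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, pp. 361--400, 2000.

\bibitem{BvH} A. S. Bandeira and R. van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, vol. 44, pp. 2479--2506, 2016.

\bibitem{BB} R. Bauerschmidt and T. Bodineau, ``A very simple proof of the LSI for high temperature spin systems,'' \emph{J. Funct. Anal.}, vol. 276, pp. 2582--2588, 2019.

\bibitem{TN} V. R. Thiruvenkatachar and T. S. Nanjundiah, ``Inequalities concerning Bessel functions and orthogonal polynomials,'' \emph{Proc. Indian Acad. Sci. A}, vol. 33, pp. 373--384, 1951.

\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 3992--4002, 2016.

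\bibitem{CKL} D. Chakraborty, L. Kamma, and K. G. Larsen, ``Tight cell probe bounds for succinct Boolean matrix-vector multiplication,'' in \emph{Proc. STOC}, 2018.

\bibitem{DGJ} D. Donoho, M. Gavish, and I. Johnstone, ``Optimal shrinkage of eigenvalues in the spiked covariance model,'' \emph{Ann. Statist.}, vol. 46, pp. 1742--1778, 2018.

\end{thebibliography}

\end{document}
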